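\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\bg}{\mathbf{g}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\MF}{MF}
\DeclareMathOperator{\SDP}{SDP}

\title{Optimal Spectral Approximate Inference at Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a pairwise binary graphical model (GM) on $n$ variables whose coupling matrix has its eigenvalues in an interval of length $\gamma$. For $\gamma\le1$, its partition function $Z$ can be approximated arbitrarily well in polynomial time. For $\gamma>1$, an error in $\log Z$ that is linear in $n$ cannot be avoided, but the size of that error has been unknown. We determine it for every $\gamma$. With $g$ a standard Gaussian, let
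\[
\Delta(\gamma)=\max_{h\ge0}\Big[\log\cosh h-\frac{h^2}{2\gamma}\Big]-\max_{\sigma\ge0}\Big[\E\log\cosh(\sigma g)-\frac{\sigma^2}{2\gamma}\Big].
\]
We prove two matching results for every fixed $\varepsilon>0$:
(a) randomized polynomial-time algorithms estimate $\log Z$ within $(\Delta(\gamma)/2+\varepsilon)n$ and sample within Kullback--Leibler divergence $(\Delta(\gamma)+\varepsilon)n$, for any rank, graph and external field;
(b) unless $\mathrm{NP}=\mathrm{RP}$, neither guarantee is achievable with $-\varepsilon$ in place of $+\varepsilon$.
The algorithms solve a semi-definite relaxation of a mean-field problem posed on a tree of randomly perturbed copies of the GM.
\end{abstract}

\section{Introduction}

The partition function is the central quantity in inference for graphical models (GMs). The standard local methods for computing it lose their guarantees when the couplings are strong, i.e., at low temperature. \citet{park} proposed to rely on the spectrum of the coupling matrix instead. They gave an approximation scheme for bounded rank. For general rank they combined a semi-definite program (SDP) with a mean-field step in spectral coordinates. That method did well in their low-temperature experiments, but it has no error bound. This raises a basic question: \emph{given a bound on the spectrum and nothing else, how accurate can polynomial-time inference be?}

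At high temperature the answer is known. Suppose that the eigenvalues of the coupling matrix $J$ lie in an interval of length $\gamma$, so that $\gamma$ plays the role of the inverse temperature. Markov chains then give arbitrarily accurate inference for $\gamma<1$ \citep{bb,ekz,ajkpv}, and even for $\gamma\le1+O(n^{-1/2})$ \citep{ccyz}. A few outlying eigenvalues can also be accommodated \citep{klr}. At zero temperature the answer is known too. A positive semi-definite quadratic form can be maximized over the hypercube within the factor $2/\pi$ \citep{nesterov}, and this is optimal \citep{kn,brs}.

Between these ends the known bounds do not meet. For $\gamma>1$, \citet{kunisky} gave evidence of hardness, and \citet{gkk} proved that estimating $\log Z$ within $cn$ is NP-hard for some small $c=c(\gamma)>0$. \citet{gsv} identified the critical window around $\gamma=1$, and observed that rescaling $J$ to the critical point gives error $O((\gamma-1)n)$. The mean-field approximation has error $o(n)$ when $\|J\|_F^2=o(n)$ \citep{bm,eldan,jkr}. However, a spectral bound does not imply this condition, and the mean-field problem is itself hard. \citet{lr} used SDP rounding to approximate $\log Z$ within multiplicative factors, without matching lower bounds.

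\medskip\noindent{\bf Contribution.}
We answer the question at every temperature. Write $\psi=\log\cosh$, let $g$ be a standard Gaussian, and define
\begin{equation}\label{eq:delta}
\varphi_B(\gamma)=\max_{h\ge0}\Big[\psi(h)-\frac{h^2}{2\gamma}\Big],\qquad
\varphi_G(\gamma)=\max_{\sigma\ge0}\Big[\E\psi(\sigma g)-\frac{\sigma^2}{2\gamma}\Big],\qquad
\Delta=\varphi_B-\varphi_G.
\end{equation}
Here $\varphi_B$ is the Curie--Weiss free energy, in which the local fields are binary, and $\varphi_G$ is its analogue for Gaussian local fields. Assuming $\mathrm{NP}\ne\mathrm{RP}$, Theorems \ref{thm:count}, \ref{thm:sample} and \ref{thm:hard} show the following about randomized polynomial-time algorithms.
\begin{itemize}
\item The infimum of the achievable errors $\frac1n|\log\widehat Z-\log Z|$ is exactly $\Delta(\gamma)/2$.
\item The infimum of the achievable Kullback--Leibler (KL) divergences $\frac1n\KL(\nu\|\Pp)$, where $\nu$ is the output law of a sampler and $\Pp$ is the GM, is exactly $\Delta(\gamma)$.
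\end{itemize}
The function $\Delta$ vanishes for $\gamma\le1$, grows like $(\gamma-1)^2/2$ just above $1$, and is asymptotic to $(1-2/\pi)\gamma/2$ for large $\gamma$. The spectral threshold and the constant $2/\pi$ are thus the two ends of one curve. To our knowledge, the optimal error was not previously known for any $\gamma>1$.

The algorithms rest on two steps. First, we relax the mean-field problem to an SDP and prove a sharp scalar inequality, which shows that a suitably damped Gaussian rounding loses at most $\Delta(\gamma)$ per variable. Second, we remove the error of the mean-field approximation itself. Up to $\varepsilon n$, the log partition function of any GM equals a mean-field value on a constant number of randomly perturbed copies of it, and the same rounding applies there with the same $\gamma$.

The second step starts from the stochastic control formula of \citet{bd}; see also \citet{follmer} and \citet{lehec}. We make it finite by the tree sampling used in planning and stochastic programming \citep{kmn,shapiro}. Sequential representations of $\log Z$ with discrete decisions appear in \citet{hj} and in the recent work of \citet{ly} on log-supermodular models. Our lower bound carries the subspace construction of \citet{grsw} and \citet{brs} to positive temperature.

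\section{Optimal Inference for Low-Rank GMs}\label{sec:low}

For $\theta\in\R^n$ and a symmetric $J\in\R^{n\times n}$, the GM on $\Omega=\{-1,1\}^n$ and its partition function are
\[
\Pp(x)=\frac1Z\exp\Big(\inp{\theta}{x}+\frac12x^TJx\Big),\qquad
Z=Z(\theta,J)=\sum_{x\in\Omega}\exp\Big(\inp{\theta}{x}+\frac12x^TJx\Big).
\]
The matrix $A$ of \citet{park} is $J/2$. The \emph{width} of $J$ is $\lambda_{\max}(J)-\lambda_{\min}(J)$. Adding a diagonal matrix $D$ to $J$ preserves $\Pp$ and multiplies $Z$ by $e^{\Tr(D)/2}$. For a GM of width at most $\gamma$ we may therefore assume
\[
0\preceq J\preceq\gamma I,
\]
and we do so in this section and the next.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\Delta$ for $\Delta(\gamma)$. The algorithms are described in real arithmetic, with exact Gaussian draws and matrix decompositions. Convex programs are solved only to a stated additive accuracy.

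\subsection{Overall Approach: Mean Field in Spectral Coordinates}

Let $M=J^{1/2}$ and $f(z)=\sum_{i=1}^n\psi\big(\theta_i+(Mz)_i\big)$. For $\bg\sim N(0,I_n)$ we have $\E e^{\inp{M\bg}{x}}=e^{x^TJx/2}$. Summing over $x$ gives the Hubbard--Stratonovich formula
\begin{equation}\label{eq:hs}
\cF:=\log(Z/2^n)=\log\E\, e^{f(\bg)}.
\end{equation}
The mean-field approximation replaces this integral by a maximum:
\[
\MF:=\max_{z\in\R^n}\Big[f(z)-\frac12\|z\|^2\Big].
\]
It is accurate when $J$ has low rank, because the spectral coordinates of $x$ can then be quantized. This is a standard argument, in the spirit of \citet{park} and \citet{klr}. We state it in a form that will also serve for the lower bound. Proofs of all claims and theorems are in the supplementary material.

\begin{claim}\label{claim:net}
Let $J=J_0+BB^T$ with $B\in\R^{n\times r}$, and put $Z_t=e^{-\|t\|^2/2}Z(\theta+Bt,J_0)$ for $t\in\R^r$. Then $Z\ge Z_t$ for all $t$. Let $\mathcal S\subseteq\Omega$ be nonempty, let $\eta>0$, and let $\mathcal T\subset\R^r$ be a finite set with a point within distance $\sqrt{\eta n}$ of $B^Tx$ for each $x\in\mathcal S$. Then
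\[
Z\cdot\Pp(\mathcal S)\le|\mathcal T|\,e^{\eta n/2}\max_{t\in\mathcal T}Z_t.
\]
If $BB^T\preceq\gamma I$, one can choose $\mathcal T\subseteq B^T\mathcal S$ with $|\mathcal T|\le(1+2\sqrt{\gamma/\eta})^r$.
\end{claim}

Enumerating $\mathcal T$ takes time exponential in $r$. We relax the maximization instead.

\subsection{How to Relax and Round}

For $z\in\R^n$ and a matrix $W$ with $n$ rows, let $(MW)_i$ be the $i$-th row of $MW$ and define
\[
f^\sharp(z,W)=\sum_{i=1}^n\psi\Big(\sqrt{(\theta_i+(Mz)_i)^2+\|(MW)_i\|^2}\Big).
\]
Then $f^\sharp(z,0)=f(z)$. Since $\psi$ is $1$-Lipschitz, both $f$ and $f^\sharp$ are $L$-Lipschitz with $L:=\sqrt{\gamma n}$. Our relaxation is
\begin{equation}\label{eq:sdp}
\SDP:=\max_{z\in\R^n,\ W\in\R^{n\times n}}\Big[f^\sharp(z,W)-\frac12\|z\|^2-\frac12\|W\|^2\Big].
\end{equation}
The function $v\mapsto\psi(\sqrt v)$ is concave. In the variables $z$ and $X=zz^T+WW^T$, \eqref{eq:sdp} therefore maximizes a concave function under the semi-definite constraint $X\succeq zz^T$.

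We round $(z,W)$ to $z+\rho W\xi$, where $\xi$ is a standard Gaussian vector. The damping factor $\rho$ is the ratio of the two maximizers in \eqref{eq:delta}.

\begin{claim}\label{claim:delta}
The function $\Delta$ is continuous and vanishes on $(0,1]$. For $\gamma>1$ it is positive, and the maxima in \eqref{eq:delta} are attained at the unique $h_*,\sigma_*>0$ with
\[
\frac{\tanh h_*}{h_*}=\frac1\gamma=\E\sech^2(\sigma_*g).
\]
These satisfy $\sigma_*<h_*$. Moreover, $\Delta(1+s)=s^2/2+O(s^3)$ as $s\downarrow0$, and $|\Delta(\gamma)-(\frac12-\frac1\pi)\gamma|\le\log2$.
\end{claim}

Set $\rho=\sigma_*/h_*$ if $\gamma>1$, and $\rho=0$ otherwise. The next inequality is the analytic core of the paper.

\begin{claim}\label{claim:scalar}
For all $a\in\R$ and $v\ge0$,
\[
\psi\big(\sqrt{a^2+v}\big)-\E\psi\big(a+\rho\sqrt v\,g\big)\le\frac{(1-\rho^2)v}{2\gamma}+\Delta(\gamma).
\]
\end{claim}

For $\gamma>1$, equality holds at $(a,v)=(0,h_*^2)$. We need all values of $a$ even when $\theta=0$, because Section \ref{sec:high} introduces random fields.

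Apply Claim \ref{claim:scalar} to each coordinate, with $a=\theta_i+(Mz)_i$ and $v=\|(MW)_i\|^2$. Since $\|MW\|^2\le\gamma\|W\|^2$, summing gives
\begin{equation}\label{eq:round}
\E_\xi f(z+\rho W\xi)\ge f^\sharp(z,W)-\frac{1-\rho^2}{2}\|W\|^2-\Delta n.
\end{equation}
The middle term is exactly what the damping saves in the quadratic penalty, since $\E\|z+\rho W\xi\|^2=\|z\|^2+\rho^2\|W\|^2$.

\subsection{Provable Guarantee}

\begin{theorem}\label{thm:low}
We have $\MF\le\SDP\le\MF+\Delta n$. If $J$ has rank $r\ge1$, then $\widehat Z=2^n\exp(\SDP-\Delta n/2)$ satisfies
\[
\Big|\log\frac{\widehat Z}{Z}\Big|\le\frac{\Delta n}{2}+\frac r2+r\log\Big(1+2\sqrt{\gamma n/r}\Big).
\]
\end{theorem}

For $r=o(n)$ the error is $(\Delta/2+o(1))n$, and the size of the program does not depend on $r$. Section \ref{sec:hard} shows that this error is optimal already at rank $n^\varepsilon$.

\section{Optimal Inference for High-Rank GMs}\label{sec:high}

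When the rank is of order $n$, the mean-field approximation has a linear error of its own. For example, let $\gamma\le1$, $\theta=0$, and let $J$ be block diagonal with $2\times2$ blocks whose entries all equal $\gamma/2$. Then $\MF=0$, whereas $\cF=\frac n2\log\frac{1+e^\gamma}{2}$. In this section we remove this error.

\subsection{Overall Approach: From One Maximization to Several}

We build the vector $z$ in $K$ stages, alternating a maximization with a Gaussian perturbation. A \emph{strategy} is a sequence of square-integrable random vectors $u_1,\dots,u_K\in\R^n$, called controls, together with standard Gaussian vectors $\bg_1,\dots,\bg_K$. Each $\bg_j$ must be independent of $(u_1,\bg_1,\dots,u_{j-1},\bg_{j-1},u_j)$. The \emph{final state} and \emph{payoff} of the strategy are
\[
z_K=\sum_{j=1}^K\Big(u_j+\frac{\bg_j}{\sqrt K}\Big),\qquad
\E\Big[f(z_K)-\frac K2\sum_{j=1}^K\|u_j\|^2\Big].
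\]
Define $V_K=f$ and, for $j=K,\dots,1$,
\begin{equation}\label{eq:dp}
Q_j(w)=\E\,V_j\big(w+\bg_j/\sqrt K\big),\qquad
V_{j-1}(z)=\max_u\Big[Q_j(z+u)-\frac K2\|u\|^2\Big].
\end{equation}
By backward induction, the largest payoff is $V_0(0)$, and all $V_j$ and $Q_j$ are $L$-Lipschitz. In particular, a control with $\|u\|>2L/K$ is worse than $u=0$ in \eqref{eq:dp}.

\begin{claim}\label{claim:control}
(i) Given a strategy with payoff $p$, draw $x\in\Omega$ with conditionally independent coordinates of means $\tanh(\theta_i+(Mz_K)_i)$. The law $\nu$ of $x$ satisfies $\KL(\nu\|\Pp)\le\cF-p$.

(ii) We have $\cF-\gamma n/K\le V_0(0)\le\cF$.
\end{claim}

A number of stages independent of $n$ thus gives error $\varepsilon n$, whatever the rank.

To relax \eqref{eq:dp}, let states $(z,W)$ and controls $(u,U)$ range over $\R^n\times\R^{n\times n}$. The noise acts on $z$ only, and the terminal function is $f^\sharp$. Write $V_j^\sharp,Q_j^\sharp$ for the resulting functions. Taking $U=0$ at every stage shows that $V_0^\sharp(0,0)\ge V_0(0)$.

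Rounding the stages one after another could lose $\Delta n$ each time. We round all of them with a single Gaussian vector $\xi$. If $W=\sum_jU_j$, then $\|W\|^2\le K\sum_j\|U_j\|^2$. Hence \eqref{eq:round} gives, for every $z$ and every sequence of controls,
\begin{equation}\label{eq:path}
\E_\xi\Big[f(z+\rho W\xi)-\frac K2\sum_j\|u_j+\rho U_j\xi\|^2\Big]
\ge f^\sharp(z,W)-\frac K2\sum_j\big(\|u_j\|^2+\|U_j\|^2\big)-\Delta n.
\end{equation}
So the loss $\Delta n$ is paid only once.

\subsection{Making \eqref{eq:dp} Finite via a Sampled Tree}

Draw independent $\bg_{l,1},\dots,\bg_{l,R}\sim N(0,I_n)$ for each stage $l$. Replace each expectation in \eqref{eq:dp} by the average over that stage's samples, and mark the resulting functions with a hat. They are again $L$-Lipschitz.

\begin{claim}\label{claim:saa}
For all $\gamma$, $K$ and $\eta\in(0,1)$ there is a constant $C=C(\gamma,K,\eta)$ with the following property. Consider either the original recursion or the relaxed one, and let $d\in\{n,n+n^2\}$ be the dimension of its state space. Suppose that $R\ge3$ and $R/\log R\ge Cd/n$. Then for each fixed stage $j$ and state $z$, with probability at least $1-\eta$,
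\[
|\widehat Q_j(w)-Q_j(w)|\le\eta n\qquad\text{for all $w$ with }\|w-z\|\le2L/K.
\]
On this event, also $|\widehat V_{j-1}(z)-V_{j-1}(z)|\le\eta n$.
\end{claim}

For the original recursion, $R$ can be taken independent of $n$.

The value $\widehat V^\sharp_{j-1}(z,W)$ is a single finite maximization. Take the $R$-ary tree with leaves $\omega=(\omega_j,\dots,\omega_K)\in[R]^{K-j+1}$, and place a control $(u_\alpha,U_\alpha)$ at every internal node $\alpha$. Writing $\alpha\prec\omega$ for the proper ancestors of $\omega$, put
\[
z_\omega=z+\sum_{\alpha\prec\omega}u_\alpha+\sum_{l=j}^K\frac{\bg_{l,\omega_l}}{\sqrt K},\qquad
W_\omega=W+\sum_{\alpha\prec\omega}U_\alpha.
\]
Unrolling the recursion gives
\begin{equation}\label{eq:tree}
\widehat V^\sharp_{j-1}(z,W)=\max_{(u_\alpha,U_\alpha)}\ \frac1{R^{K-j+1}}\sum_\omega\Big[f^\sharp(z_\omega,W_\omega)-\frac K2\sum_{\alpha\prec\omega}\big(\|u_\alpha\|^2+\|U_\alpha\|^2\big)\Big].
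\end{equation}
With $W$ and all $U_\alpha$ set to zero, the same formula gives $\widehat V_{j-1}(z)$.

\begin{claim}\label{claim:solve}
Controls of norm at most $2L/K$ that attain the maximum in \eqref{eq:tree} up to $\eta n$ can be computed in time polynomial in $R^K$, $1/\eta$ and the input size.
\end{claim}

\subsection{Provable Guarantees}

Algorithm \ref{alg:count} estimates $Z$ by solving \eqref{eq:tree} once.

\begin{algorithm}[ht]
\caption{Estimating the partition function}\label{alg:count}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\theta$, $0\preceq J\preceq\gamma I$, $\varepsilon\in(0,1)$
\STATE $K\leftarrow\lceil3\gamma/\varepsilon\rceil$, $\eta\leftarrow\varepsilon/4$, $R\leftarrow$ the least value allowed by Claim \ref{claim:saa} with $d=n$
\STATE Draw the samples $\bg_{l,1},\dots,\bg_{l,R}$ for $1\le l\le K$
\STATE $\mathcal V\leftarrow\widehat V_0^\sharp(0,0)$, computed within $\eta n$ by Claim \ref{claim:solve}
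\STATE {\bf Output:} $\widehat Z=2^n\exp(\mathcal V-\Delta n/2)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:count}
For every GM of width at most $\gamma$, with probability at least $3/4$, Algorithm \ref{alg:count} outputs $\widehat Z$ with
\[
\Big|\log\frac{\widehat Z}{Z}\Big|\le\Big(\frac{\Delta(\gamma)}2+\varepsilon\Big)n.
\]
Its running time is a constant depending on $\gamma$ and $\varepsilon$, times a fixed polynomial in the input size.
\end{theorem}

Algorithm \ref{alg:sample} samples from the GM. At each stage it solves \eqref{eq:tree} on a new tree, applies only the root control, and then adds fresh Gaussian noise. It rounds at the end.

\begin{algorithm}[ht]
\caption{Sampling}\label{alg:sample}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\theta$, $0\preceq J\preceq\gamma I$, $\varepsilon\in(0,1)$
\STATE $K\leftarrow\lceil2\gamma/\varepsilon\rceil$, $\eta\leftarrow\varepsilon/(2K(3+5\gamma))$, $(z_0,W_0)\leftarrow(0,0)$
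\STATE $R\leftarrow$ the least value allowed by Claim \ref{claim:saa} with $d=n+n^2$
\FOR{$1\le j\le K$}
\STATE Draw new samples and solve \eqref{eq:tree} at $(z_{j-1},W_{j-1})$ within $\eta n$ by Claim \ref{claim:solve}
\STATE $(u_j,U_j)\leftarrow$ the control at the root
\STATE Draw $\bg_j\sim N(0,I_n)$; set $z_j\leftarrow z_{j-1}+u_j+\bg_j/\sqrt K$ and $W_j\leftarrow W_{j-1}+U_j$
\ENDFOR
\STATE Draw $\xi\sim N(0,I_n)$; set $y\leftarrow\theta+M(z_K+\rho W_K\xi)$
\STATE {\bf Output:} $x\in\Omega$ with independent coordinates of means $\tanh y_i$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sample}
For every GM of width at most $\gamma$, the law $\nu$ of the output of Algorithm \ref{alg:sample} satisfies
\[
\KL(\nu\|\Pp)\le(\Delta(\gamma)+\varepsilon)n.
\]
For fixed $\gamma$ and $\varepsilon$, its running time is polynomial, of degree $O(1+\gamma/\varepsilon)$.
\end{theorem}

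We close this section by noting that a few large eigenvalues do not affect the error of Theorem \ref{thm:count}. Suppose that $J$ has width $\Lambda$ and that all but its $r$ largest eigenvalues lie in an interval of length $\gamma$. After a shift, $J=J_0+BB^T$ with $0\preceq J_0\preceq\gamma I$ and $B\in\R^{n\times r}$. Every $B^Tx$ lies in the ball of radius $\sqrt{\Lambda n}$, which a cubic grid $\mathcal T$ of $(2+\Lambda/\varepsilon)^{O(r)}$ points covers to distance $\sqrt{\varepsilon n}$. Estimate each $Z_t$, $t\in\mathcal T$, by the median of repeated runs of Algorithm \ref{alg:count}, and return the largest estimate. By Claim \ref{claim:net}, the error in $\log Z$ is at most $(\Delta(\gamma)/2+2\varepsilon)n+\log|\mathcal T|$. This takes polynomial time whenever $r\log(2+\Lambda)=O(\log n)$.

\section{Hardness Results}\label{sec:hard}

We now show that both constants are the best possible.

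\begin{theorem}\label{thm:hard}
Fix $\gamma>1$ and $0<\varepsilon<\Delta(\gamma)/2$, and consider GMs of width at most $\gamma$.

(i) It is NP-hard to estimate $\log Z$ within $(\Delta(\gamma)/2-\varepsilon)n$. A randomized polynomial-time algorithm for this task would imply $\mathrm{NP}=\mathrm{RP}$.

(ii) A polynomial-time sampler whose output law $\nu$ satisfies $\KL(\nu\|\Pp)\le(\Delta(\gamma)-\varepsilon)n$ on every such GM would imply $\mathrm{NP}=\mathrm{RP}$.

Both statements hold even when $\theta=0$ and $J$ is a multiple of an orthogonal projection of rank at most $n^\varepsilon$.
\end{theorem}

\subsection{Setup}

A Label Cover instance consists of a regular graph $(V,E)$ and two maps $\pi_{ev},\pi_{ew}:[q]\to[q']$ for each edge $e=(v,w)$. A labeling $\ell:V\to[q]$ satisfies $e$ if $\pi_{ev}(\ell(v))=\pi_{ew}(\ell(w))$. We use the following result of \citet{grsw}, which builds on \citet{khot}, as stated in \citet[Theorem 2.1]{brs}.

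\begin{theorem}[Smooth Label Cover]\label{thm:slc}
For all $\zeta,\kappa>0$ there are integers $q,q'$, and an integer $b$ depending only on $\zeta$, for which it is NP-hard to distinguish
\begin{itemize}
\item[] YES: some labeling satisfies every edge;
\item[] NO: every labeling satisfies less than a $\zeta$ fraction of the edges.
\end{itemize}
This holds for instances with the following three properties.
\begin{itemize}
\item[(a)] For each vertex $v$ and labels $l\ne l'$, at most a $\kappa$ fraction of the edges $e$ at $v$ have $\pi_{ev}(l)=\pi_{ev}(l')$.
\item[(b)] Every fiber $\pi_{ev}^{-1}(j)$ has at most $b$ elements.
\item[(c)] For every $\alpha>0$, every set of $\alpha|V|$ vertices spans at least $\alpha^2|E|/2$ edges.
\end{itemize}
\end{theorem}

Let $\mathcal H$ be the linear space of families $c=(c_v)_{v\in V}$, $c_v\in\R^q$, such that
\begin{equation}\label{eq:fold}
\sum_{l\in\pi_{ev}^{-1}(j)}c_v(l)=\sum_{l\in\pi_{ew}^{-1}(j)}c_w(l)\qquad\text{for all }e=(v,w)\in E,\ j\in[q'].
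\end{equation}
Our GM has one variable for each triple $(v,s,i)\in V\times\{-1,1\}^q\times[N]$, where $N=(q|V|)^{1+\lceil1/\varepsilon\rceil}$. Thus $n=2^qN|V|$. Map $c\in\mathcal H$ to $y(c)\in\R^n$ by $y(c)_{(v,s,i)}=\inp{c_v}{s}$. Then
\begin{equation}\label{eq:iso}
\frac1n\|y(c)\|^2=\frac1{|V|}\sum_v\|c_v\|^2.
\end{equation}
Let $\Pi$ be the orthogonal projection onto $y(\mathcal H)$, and set
\[
\theta=0,\qquad J=\gamma\Pi.
\]
For rational $\gamma$, this matrix is rational and computable in polynomial time. Its rank is at most $q|V|\le\min(n^\varepsilon,\sqrt n)$.

\subsection{Binary Fields versus Gaussian Fields}

For each $x\in\Omega$, the vector of local fields $Jx$ equals $y(c)$ for a unique $c\in\mathcal H$. Given $\alpha,\tau>0$, call $x$ \emph{flat} if $\|c_v\|_\infty>\tau$ for at most $2\alpha|V|$ vertices $v$. Let $\mathcal S$ be the set of flat configurations.

The local fields of a flat configuration are mostly sums of many small terms, hence nearly Gaussian. A satisfying labeling, in contrast, produces binary local fields. These two cases give the two terms of $\Delta$.

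\begin{claim}\label{claim:gap}
For every $\delta>0$ there are rational constants $\alpha,\tau,\zeta,\kappa>0$ such that the following hold for all large enough instances from Theorem \ref{thm:slc}.
\begin{itemize}
\item[(i)] In the YES case, $\log Z\ge(\log2+\varphi_B(\gamma))n$.
\item[(ii)] In both cases, $Z\cdot\Pp(\mathcal S)\le\exp\big((\log2+\varphi_G(\gamma)+\delta)n\big)$.
\item[(iii)] In the NO case, $\mathcal S=\Omega$.
\end{itemize}
\end{claim}

So $\log Z$ differs by almost $\Delta n$ between the two cases. Also, a sampler that beats $\Delta n$ must often leave $\mathcal S$ in the YES case, which it cannot do in the NO case. This yields Theorem \ref{thm:hard}.

\section{Conclusion}

Under a bound $\gamma$ on the spectral width, the best accuracy of polynomial-time estimation and sampling in binary pairwise GMs is given by one explicit function $\Delta(\gamma)$. Semi-definite programming combined with a mean-field step, the pairing suggested by \citet{park}, attains this accuracy once the mean-field problem is posed on a sampled tree. Rank plays no role in the answer: GMs of full rank with arbitrary fields are no harder than zero-field GMs of rank $n^\varepsilon$.

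Our algorithms are not meant to be practical, since the tree has size at least exponential in $\gamma/\varepsilon$. We leave open whether the dependence on $1/\varepsilon$ can be made polynomial, and whether the optimal error for $\gamma>1$ can be reached deterministically at full rank.

\clearpage
\appendix
\begin{center}
{\bf\LARGE Supplementary Material}
\end{center}

\section{Proof of Claim \ref{claim:net}}

For all $x$ and $t$,
\[
\frac12\|B^Tx\|^2=\inp{Bt}{x}-\frac12\|t\|^2+\frac12\|t-B^Tx\|^2.
\]
Dropping the last term and summing the weights over $x$ gives $Z\ge Z_t$.

Now assign each $x\in\mathcal S$ to a point $t\in\mathcal T$ for which the last term is at most $\eta n/2$. The configurations assigned to $t$ have total weight at most $e^{\eta n/2}Z_t$. This gives the upper bound.

Finally, if $BB^T\preceq\gamma I$, then $B^T\mathcal S$ lies in the ball of radius $\sqrt{\gamma n}$. Let $\mathcal T$ be a maximal $\sqrt{\eta n}$-separated subset of $B^T\mathcal S$. Comparing volumes of balls gives $|\mathcal T|\le(1+2\sqrt{\gamma/\eta})^r$. \qed

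\section{Proof of Claim \ref{claim:delta}}

Put
\[
T(h)=\frac{\tanh h}{h}=\int_0^1\sech^2(hu)\,du,\qquad S(\sigma)=\E\sech^2(\sigma g).
\]
Both functions decrease strictly from $1$ to $0$ on $[0,\infty)$. Direct differentiation and Gaussian integration by parts give
\[
\frac{d}{dv}\psi(\sqrt v)=\frac12T(\sqrt v),\qquad \frac{d}{dv}\E\psi(\sqrt v\,g)=\frac12S(\sqrt v).
\]
In particular, $\psi(\sqrt v)$ is strictly concave and $\frac12$-Lipschitz in $v$. For $\gamma\le1$, both maxima in \eqref{eq:delta} are attained at $0$, so $\Delta=0$. For $\gamma>1$, they are attained where $T(h_*)=S(\sigma_*)=1/\gamma$. Jensen's inequality gives $\E\psi(\sigma_*g)<\psi(\sigma_*)$, so $\Delta>0$. Both $\varphi_B$ and $\varphi_G$ are finite convex functions of $1/\gamma$, hence continuous.

The function $\tanh^2\sqrt v$ is strictly concave, since its derivative $T(\sqrt v)\sech^2\sqrt v$ decreases. For $h>0$ we thus have
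\[
hS(h)=\E[g\tanh(hg)]\le\big(\E\tanh^2(hg)\big)^{1/2}<\tanh h.
\]
Hence $S(h_*)<T(h_*)=S(\sigma_*)$, which means $\sigma_*<h_*$.

Let $\gamma=1+s$. From $T(h)=1-h^2/3+O(h^4)$ and $S(\sigma)=1-\sigma^2+O(\sigma^4)$ we get $h_*^2=3s+O(s^2)$ and $\sigma_*^2=s+O(s^2)$. Since $\psi(y)=y^2/2-y^4/12+O(y^6)$, it follows that $\varphi_B=3s^2/4+O(s^3)$ and $\varphi_G=s^2/4+O(s^3)$.

Lastly, $|y|-\log2\le\psi(y)\le|y|$ and $\E|g|=\sqrt{2/\pi}$. So $\varphi_B-\gamma/2$ and $\varphi_G-\gamma/\pi$ both lie in $[-\log2,0]$. \qed

\section{Proof of Claim \ref{claim:scalar}}

If $\gamma\le1$, then $\rho=0$ and the left side is at most $v/2\le v/(2\gamma)$. Assume from now on that $\gamma>1$, so $0<\rho<1$.

We locate the worst pair $(a,v)$ using two comparisons, both proved by sign-change arguments from total positivity \citep{karlin}. Keep $T$ and $S$ from the previous proof, and let
\[
k(y)=-\tanh''(y)=2\tanh y\,\sech^2y.
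\]
This function is odd, and positive on $(0,\infty)$. On that interval,
\begin{equation}\label{eq:k}
\frac{yk'(y)}{k(y)}=\frac{2y}{\sinh2y}-2y\tanh y\ \text{ strictly decreases},\qquad
\frac{k''(y)}{k(y)}=12\tanh^2y-8\ \text{ increases}.
\end{equation}

\medskip\noindent{\bf Step 1.} \emph{For $h>0$, the difference $S(\rho h)-T(h)$ has the sign of $h-h_*$.}

For $y\ge0$ we have $\sech^2(hy)=\int_y^\infty hk(ht)\,dt$. Average this over $y=\rho|g|$ and over $y$ uniform on $[0,1]$, and subtract:
\[
S(\rho h)-T(h)=h\int_0^\infty k(ht)G(t)\,dt,\qquad G(t)=\Pr(\rho|g|\le t)-\min(t,1).
\]
The integral vanishes at $h=h_*$, because $\rho h_*=\sigma_*$. The function $G$ is strictly concave on $[0,1]$, vanishes at $0$, and is negative on $[1,\infty)$. It must be positive somewhere, so there is $t_0\in(0,1)$ with $G>0$ on $(0,t_0)$ and $G<0$ on $(t_0,\infty)$.

Put $\phi(t)=k(ht)/k(h_*t)$. Then
\[
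\int_0^\infty k(ht)G(t)\,dt=\int_0^\infty\big(\phi(t)-\phi(t_0)\big)k(h_*t)G(t)\,dt.
\]
By the first part of \eqref{eq:k}, $\phi$ is strictly decreasing if $h>h_*$ and strictly increasing if $h<h_*$. For $t\ne t_0$, the last integrand therefore has the sign of $h-h_*$.

\medskip\noindent{\bf Step 2.} \emph{Let $k_s(a)=\E k(a+\sqrt s\,g)$. For $a,s>0$ we have $k_s(a)>0$. For each $u\in(0,1)$, the ratio $k_s(ua)/k_s(a)$ is strictly increasing in $a$ and nonincreasing in $s$.}

For a bounded odd function $w$,
\[
\E w(a+\sqrt s\,g)=\int_0^\infty p_s(a,y)w(y)\,dy,\qquad
p_s(a,y)=\sqrt{\frac2{\pi s}}\;e^{-(a^2+y^2)/(2s)}\sinh\frac{ay}{s}.
\]
Hence $k_s(a)>0$. Moreover, $\E w(a+\sqrt s\,g)/k_s(a)$ is the mean of $w/k$ under the probability density proportional to $p_s(a,y)k(y)$ on $(0,\infty)$.

For $a'>a$, the ratio $\sinh(a'y/s)/\sinh(ay/s)$ strictly increases in $y$, because $t\coth t$ strictly increases in $t$. So these densities have a strictly monotone likelihood ratio. Consequently, the mean of a (strictly) monotone function of $y$ is (strictly) monotone in $a$, in the same direction.

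We apply this to two odd functions, using \eqref{eq:k}. The choice $w=k''$ shows that $k_s''/k_s$ increases in $a$. For $w(y)=yk'(y)$, Gaussian integration by parts gives $\E w(a+\sqrt s\,g)=ak_s'(a)+sk_s''(a)$. So $(ak_s'+sk_s'')/k_s$ strictly decreases in $a$. Subtracting $s$ times the first quotient, $e_s(a):=ak_s'(a)/k_s(a)$ strictly decreases in $a$. Since $\partial_sk_s=k_s''/2$, we conclude that
\[
a\,\partial_a\log\frac{k_s(ua)}{k_s(a)}=e_s(ua)-e_s(a)>0,\qquad
\partial_s\log\frac{k_s(ua)}{k_s(a)}=\frac12\Big(\frac{k_s''(ua)}{k_s(ua)}-\frac{k_s''(a)}{k_s(a)}\Big)\le0.
\]

\medskip\noindent{\bf Step 3.} \emph{Let $m(a,s)=\E\tanh(a+\sqrt s\,g)$. If $h>h_*$ and $0<a<h$, then}
\[
\frac1a\,m\big(a,\rho^2(h^2-a^2)\big)>T(h).
\]

We have $m(0,s)=0$, $\partial_a^2m=-k_s$ and $\partial_sm=-k_s/2$. For $a>0$ this gives
\begin{equation}\label{eq:concave}
a\,\partial_am(a,s)-m(a,s)=-a^2\int_0^1u\,k_s(ua)\,du<0.
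\end{equation}
Put $s(a)=\rho^2(h^2-a^2)$ and $\mu(a)=m(a,s(a))/a$. Then
\[
\mu'(a)=k_{s(a)}(a)\Big[\rho^2-\int_0^1u\,\frac{k_{s(a)}(ua)}{k_{s(a)}(a)}\,du\Big].
\]
As $a$ increases, $s(a)$ decreases, so by Step 2 the bracket strictly decreases. Thus $\mu$ is either strictly monotone, or strictly increasing and then strictly decreasing. In either case it strictly exceeds, on $(0,h)$, the smaller of its two endpoint limits. These limits are $S(\rho h)$ and $T(h)$, and by Step 1 the smaller one is $T(h)$.

\medskip\noindent{\bf Step 4.} We now maximize
\[
H(a,v)=\psi\big(\sqrt{a^2+v}\big)-\E\psi\big(a+\rho\sqrt v\,g\big)-\frac{(1-\rho^2)v}{2\gamma}.
\]
It is even in $a$, with $H(a,0)=0$ and $H(0,h_*^2)=\Delta>0$. Since $\psi$ is even, convex and $1$-Lipschitz,
\[
H(a,v)\le\sqrt{a^2+v}-|a|-\frac{(1-\rho^2)v}{2\gamma}\le\min\Big(\sqrt v,\frac v{2|a|}\Big)-\frac{(1-\rho^2)v}{2\gamma}.
\]
So $H\le0$ outside a bounded set, and $H$ attains its maximum at some point with $a\ge0$ and $v>0$.

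At that point put $h=\sqrt{a^2+v}$ and $s=\rho^2v$. Using $1/\gamma=T(h_*)$, the equations $\partial_aH=0$ and $\partial_vH=0$ become
\begin{align}
aT(h)&=m(a,s),\label{eq:crit1}\\
(1-\rho^2)\big(T(h)-T(h_*)\big)&=\rho^2\big(\partial_am(a,s)-T(h)\big).\label{eq:crit2}
\end{align}

Suppose that $a>0$. By \eqref{eq:concave} and \eqref{eq:crit1}, $\partial_am<m/a=T(h)$. Then \eqref{eq:crit2} gives $T(h)<T(h_*)$, i.e., $h>h_*$. Step 3 now contradicts \eqref{eq:crit1}.

Hence $a=0$, and $\partial_am(0,s)=S(\rho h)$. The left side of \eqref{eq:crit2} has the sign of $h_*-h$. By Step 1, the right side has the sign of $h-h_*$. So $h=h_*$, and the maximum of $H$ is $H(0,h_*^2)=\Delta$. \qed

\section{Proof of Theorem \ref{thm:low}}

Taking $W=0$ gives $\MF\le\SDP$. For a maximizer $(z,W)$ of \eqref{eq:sdp}, inequality \eqref{eq:round} gives
\[
\MF\ge\E_\xi\Big[f(z+\rho W\xi)-\frac12\|z+\rho W\xi\|^2\Big]\ge\SDP-\Delta n.
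\]
Claim \ref{claim:net} with $J_0=0$ and $B=M$ gives $\cF\ge\MF$.

For the upper bound, let the columns of $O\in\R^{n\times r}$ be an orthonormal basis of the range of $J$, and take $B=MO$. Then $BB^T=J$ and $\log(Z_t/2^n)=f(Ot)-\|Ot\|^2/2\le\MF$. Claim \ref{claim:net} with $\mathcal S=\Omega$ and $\eta=r/n$ gives
\[
\cF\le\MF+\frac r2+r\log\big(1+2\sqrt{\gamma n/r}\big).
\]
Since $|\SDP-\Delta n/2-\MF|\le\Delta n/2$, the theorem follows. \qed

\section{Proof of Claim \ref{claim:control}}

(i) Consider the increments $u_j+\bg_j/\sqrt K$. Given the earlier increments, the $j$-th one is a mixture of the Gaussians $N(u_j,I/K)$. By the chain rule and convexity of the KL divergence, the joint law of the increments has divergence at most $\frac K2\sum_j\E\|u_j\|^2$ from $N(0,I/K)^{\otimes K}$. Summing the increments cannot increase the divergence, so the law $\lambda$ of $z_K$ satisfies
\[
\KL\big(\lambda\,\|\,N(0,I)\big)\le\frac K2\sum_j\E\|u_j\|^2.
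\]
Let $\lambda_*$ have density $e^{f-\cF}$ with respect to $N(0,I)$. It is a probability measure by \eqref{eq:hs}, and
\[
\KL(\lambda\|\lambda_*)=\KL\big(\lambda\,\|\,N(0,I)\big)-\E f(z_K)+\cF\le\cF-p.
\]
The law of $(z,x)$ proportional to $e^{\inp{\theta+Mz}{x}-\|z\|^2/2}$ has marginals $\lambda_*$ and $\Pp$. Its conditional law of $x$ given $z$ is the product measure in the claim. This kernel maps $\lambda_*$ to $\Pp$ and $\lambda$ to $\nu$, so $\KL(\nu\|\Pp)\le\KL(\lambda\|\lambda_*)$.

(ii) Part (i) gives $V_0(0)\le\cF$. For the lower bound we discretize the drift of \citet{follmer}. Let
\[
\Phi(t,z)=\log\E\exp f\big(z+\sqrt{1-t}\,\bg\big),\qquad t\in[0,1].
\]
Then $\partial_t\Phi+\frac12\Tr\nabla^2\Phi+\frac12\|\nabla\Phi\|^2=0$. All derivatives of $f$ of positive order are bounded, so $\nabla^2\Phi$ is bounded, and $\|\nabla\Phi\|\le L$.

Let $\beta_t$ be a standard Brownian motion in $\R^n$, and solve $dX_t=b_t\,dt+d\beta_t$ with $X_0=0$ and $b_t=\nabla\Phi(t,X_t)$. It\^o's formula and the equation for $\Phi$ give
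\[
d\Phi(t,X_t)=\frac12\|b_t\|^2dt+\inp{b_t}{d\beta_t},\qquad db_t=\nabla^2\Phi(t,X_t)\,d\beta_t.
\]
Hence $b_t$ is a martingale with $\|b_t\|\le L$, and
\[
\cF=\Phi(0,0)=\E\Big[f(X_1)-\frac12\int_0^1\|b_t\|^2dt\Big].
\]

Put $t_j=j/K$, $u_j=b_{t_{j-1}}/K$ and $\bg_j=\sqrt K(\beta_{t_j}-\beta_{t_{j-1}})$. This is a strategy. Since $\E\|b_t\|^2$ is nondecreasing in $t$,
\[
\frac K2\sum_j\E\|u_j\|^2\le\frac12\int_0^1\E\|b_t\|^2dt.
\]
Also $X_1-z_K=\sum_jD_j$, where $D_j=\int_{t_{j-1}}^{t_j}(b_t-b_{t_{j-1}})\,dt$. The $D_j$ are martingale differences, so
\[
\E\|X_1-z_K\|^2=\sum_j\E\|D_j\|^2\le\frac1{K^2}\sum_j\E\|b_{t_j}-b_{t_{j-1}}\|^2\le\frac{L^2}{K^2}.
\]
Thus $\E f(z_K)\ge\E f(X_1)-L^2/K$, and the payoff is at least $\cF-\gamma n/K$. \qed

\section{Proof of Claim \ref{claim:saa}}

The proof uses only that the terminal function is $L$-Lipschitz, so it covers both recursions.

By Markov's inequality, with probability at least $1-\eta/2$ the squared norms of all $KR$ samples sum to at most $2KRn/\eta$. On this event $\|\bg_{l,i}\|/\sqrt K\le D:=\sqrt{2Rn/\eta}$ for all $l$ and $i$. Let $\mathcal B$ be the ball of radius $2L+KD$ around $z$. It has a net of mesh $\eta n/(4KL)$ with at most
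\[
\Big(1+\frac{8KL(2L+KD)}{\eta n}\Big)^d\le(C_1R)^d
\]
points, where $C_1$ depends only on $\gamma$, $K$ and $\eta$.

Let $A_l(w)=\frac1R\sum_{i=1}^RV_l(w+\bg_{l,i}/\sqrt K)$. For fixed $w$, this has mean $Q_l(w)$ and is an $L/\sqrt R$-Lipschitz function of the samples. Gaussian concentration gives
\[
\Pr\Big(|A_l(w)-Q_l(w)|>\frac{\eta n}{2K}\Big)\le2\exp\Big(-\frac{\eta^2nR}{8K^2\gamma}\Big).
\]
We have $nR\ge Cd\log R$. For $C$ large enough, a union bound over the net and over $l$ therefore has total probability at most $\eta/2$. Both $A_l$ and $Q_l$ are $L$-Lipschitz in $w$. So with probability at least $1-\eta$, the norm bound holds and
\begin{equation}\label{eq:unif}
|A_l(w)-Q_l(w)|\le\eta n/K\qquad\text{for all }l\text{ and all }w\in\mathcal B.
\end{equation}

For $j\le l\le K$, let $\mathcal B_l\subseteq\mathcal B$ be the ball around $z$ of radius $2L/K+(l-j)(2L/K+D)$. Let $E_l$ be the supremum of $|\widehat Q_l-Q_l|$ on $\mathcal B_l$. Since $\widehat Q_K=A_K$, we have $E_K\le\eta n/K$.

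Now let $l<K$ and $w\in\mathcal B_l$. At the point $w+\bg_{l,i}/\sqrt K$, both $\widehat V_l$ and $V_l$ are maxima over controls of norm at most $2L/K$. They involve $\widehat Q_{l+1}$ and $Q_{l+1}$ only on $\mathcal B_{l+1}$, so they differ by at most $E_{l+1}$. With \eqref{eq:unif}, this gives $E_l\le E_{l+1}+\eta n/K$.

Hence $E_j\le\eta n$. The bound for $V_{j-1}(z)$ follows, because its maximizing controls also have norm at most $2L/K$. \qed

\section{Proof of Claim \ref{claim:solve}}

\noindent{\bf A convex program.}
For now, allow the matrices $U_\alpha$ to have any number $n'\ge n$ of columns, and pad $W$ with zeros. Regard the rows of all matrices $(u_\alpha,U_\alpha)$ as vectors in $\R^{1+n'}$. The Gram matrix of the first $n+1$ coordinate vectors together with these rows has the form
\[
\begin{pmatrix}I_{n+1}&Y^T\\ Y&X\end{pmatrix}\succeq0.
\]
Conversely, any such pair $(Y,X)$ arises from the rows of $\big(Y,(X-YY^T)^{1/2}\big)$.

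Each quantity under a square root in $f^\sharp(z_\omega,W_\omega)$ is the squared norm of a known linear combination of these vectors. It is therefore affine in $(Y,X)$, and so is the penalty. Hence the objective of \eqref{eq:tree} is concave in $(Y,X)$.

Add the linear constraints $\|u_\alpha\|^2+\|U_\alpha\|^2\le4L^2/K^2$. A maximizer of \eqref{eq:tree} satisfies them, so the optimum of this program is at least $\widehat V^\sharp_{j-1}(z,W)$. The feasible set is bounded and contains a ball of inverse polynomial radius around $(Y,X)=(0,2\gamma K^{-2}I)$. The ellipsoid method \citep{gls} finds a feasible point within $\eta n$ of the optimum in polynomial time.

\medskip\noindent{\bf Returning to $n$ columns.}
Let $W_\alpha\in\R^{n\times n'}$ be the matrix part of the state just after the control at $\alpha$. Let $W_{\alpha^-}$ be its value just before, so that $U_\alpha=W_\alpha-W_{\alpha^-}$. Going down from the root, we construct $W'_\alpha\in\R^{n\times n}$ with
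\[
W'_\alpha W_\alpha'^T=W_\alpha W_\alpha^T,\qquad \|W'_\alpha-W'_{\alpha^-}\|\le\|W_\alpha-W_{\alpha^-}\|.
\]
At the root we start from $W'_{\alpha^-}=W$.

Let $\Sigma=(W_\alpha W_\alpha^T)^{1/2}$. By the polar decomposition, $W_{\alpha^-}=W'_{\alpha^-}P_1$ and $W_\alpha=\Sigma P_2$, where $P_1,P_2\in\R^{n\times n'}$ have orthonormal rows. The matrix $P_2P_1^T$ has operator norm at most $1$, so
\[
\inp{W_{\alpha^-}}{W_\alpha}=\Tr\big(W_{\alpha^-}'^T\Sigma P_2P_1^T\big)\le\max_{O\text{ orthogonal}}\Tr\big(W_{\alpha^-}'^T\Sigma O\big).
\]
A singular value decomposition gives a maximizing $O$, and $W'_\alpha=\Sigma O$ has both properties.

The function $f^\sharp(z,W)$ depends on $W$ only through $WW^T$. So the new controls $(u_\alpha,W'_\alpha-W'_{\alpha^-})$ give the same terminal values, with no larger norms. \qed

\section{Proof of Theorem \ref{thm:count}}

Fix the samples. Clearly $\widehat V_0(0)\le\widehat V_0^\sharp(0,0)$. Take a maximizer of \eqref{eq:tree} for $j=1$ and $(z,W)=(0,0)$. For each $\xi$, the controls $u_\alpha+\rho U_\alpha\xi$ are feasible for $\widehat V_0(0)$, with final states $z_\omega+\rho W_\omega\xi$. Averaging \eqref{eq:path} over the leaves gives $\widehat V_0(0)\ge\widehat V_0^\sharp(0,0)-\Delta n$. Hence
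\[
\big|\mathcal V-\Delta n/2-\widehat V_0(0)\big|\le\Delta n/2+\eta n.
\]
Apply Claim \ref{claim:saa} to the original recursion, and then Claim \ref{claim:control}(ii). With probability at least $1-\eta\ge3/4$,
\[
|\widehat V_0(0)-\cF|\le\eta n+\gamma n/K.
\]
The total error is at most $(\Delta/2+2\eta+\gamma/K)n\le(\Delta/2+\varepsilon)n$. Since $R^K$ depends only on $\gamma$ and $\varepsilon$, Claim \ref{claim:solve} gives the running time. \qed

\section{Proof of Theorem \ref{thm:sample}}

Write $\mathbf z_j=(z_j,W_j)$ and $\mathbf u_j=(u_j,U_j)$. Define the loss at stage $j$ by
\[
\delta_j=V^\sharp_{j-1}(\mathbf z_{j-1})-Q_j^\sharp(\mathbf z_{j-1}+\mathbf u_j)+\frac K2\|\mathbf u_j\|^2.
\]
Any solution of \eqref{eq:tree} with root control $\mathbf u_j$ has value at most $\widehat Q_j^\sharp(\mathbf z_{j-1}+\mathbf u_j)-\frac K2\|\mathbf u_j\|^2$. So the expression for $\delta_j$, with hats on $V^\sharp$ and $Q^\sharp$, is at most $\eta n$.

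Condition on $\mathbf z_{j-1}$ and apply Claim \ref{claim:saa} to the relaxed recursion. With probability at least $1-\eta$, we get $\delta_j\le3\eta n$. In all cases, the Lipschitz bound and $\|\mathbf u_j\|\le2L/K$ give
\[
\delta_j\le\frac{L^2}{2K}+\frac{2L^2}{K}+\frac{2L^2}K\le5\gamma n.
\]
Hence $\E\delta_j\le(3+5\gamma)\eta n=\varepsilon n/(2K)$.

The vector $\bg_j$ is fresh, so $\E Q_j^\sharp(\mathbf z_{j-1}+\mathbf u_j)=\E V_j^\sharp(\mathbf z_j)$. Summing over $j$ and using Claim \ref{claim:control}(ii),
\[
\E\Big[f^\sharp(z_K,W_K)-\frac K2\sum_j\|\mathbf u_j\|^2\Big]
=V_0^\sharp(0,0)-\sum_j\E\delta_j\ge V_0(0)-\frac{\varepsilon n}2\ge\cF-\varepsilon n.
\]
Since $\xi$ is independent of the whole loop, the controls $u_j+\rho U_j\xi$ and the vectors $\bg_j$ form a strategy. Its final state is $z_K+\rho W_K\xi$. By \eqref{eq:path}, its payoff is at least $\cF-(\Delta+\varepsilon)n$. Claim \ref{claim:control}(i) now bounds $\KL(\nu\|\Pp)$ as required.

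For fixed $\gamma$ and $\varepsilon$ we have $R=O(n\log(n+1))$, so Claim \ref{claim:solve} gives the running time. \qed

\section{Proof of Claim \ref{claim:gap}}

We may take $\gamma$ rational, which is the only case used below. Choose rational $\alpha,\tau>0$ with $\alpha\gamma\le\delta/4$ and $\tau^2\gamma^2/3\le\delta/4$. Put
\[
a_1=\frac{4\gamma^2}{\alpha\tau^2},\qquad \zeta=\frac{\alpha^2}{4a_1^2}.
\]
Let $b=b(\zeta)$ be as in Theorem \ref{thm:slc}, and put
\[
a_2=\frac{16b^2\gamma^2}{\alpha\tau^2},\qquad\kappa=\frac{\alpha^2}{8a_2^2}.
\]
(For irrational $\gamma$, round $\zeta$ and then $\kappa$ down to positive rationals.)

Write $J=BB^T$, where the $r$ columns of $B/\sqrt\gamma$ are an orthonormal basis of $y(\mathcal H)$. We use Claim \ref{claim:net} with $J_0=0$. If $Bt=y(c)$, then $\|t\|^2=\|y(c)\|^2/\gamma$. By \eqref{eq:iso},
\begin{equation}\label{eq:zt}
\frac1n\log Z_t=\log2+\frac1{|V|}\sum_v\Psi(c_v),\qquad
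\Psi(w):=\E_s\psi(\inp{w}{s})-\frac{\|w\|^2}{2\gamma},
\end{equation}
where $s$ is uniform on $\{-1,1\}^q$. Also $\|Jx\|^2\le\gamma^2n$ for all $x\in\Omega$. So whenever $Jx=y(c)$,
\begin{equation}\label{eq:norm}
\frac1{|V|}\sum_v\|c_v\|^2\le\gamma^2.
\end{equation}

\medskip\noindent(i) Let $\ell$ satisfy every edge, and let $c_v$ be $h_*$ times the coordinate vector of $\ell(v)$. Then $c$ satisfies \eqref{eq:fold}. Since $|\inp{c_v}{s}|=h_*$ for all $s$, we have $\Psi(c_v)=\varphi_B$. Now use $Z\ge Z_t$ and \eqref{eq:zt}.

\medskip\noindent(ii) Assume $\mathcal S\ne\emptyset$. Replace the coordinates of $s$ by standard Gaussians one at a time. The first three moments agree, the fourth moments are $1$ and $3$, and $|\psi''''|\le2$. Taylor's theorem therefore gives
\[
\E_s\psi(\inp ws)\le\E\psi(\|w\|g)+\frac{2(1+3)}{24}\sum_lw(l)^4.
\]
So $\Psi(w)\le\varphi_G+\tau^2\|w\|^2/3$ whenever $\|w\|_\infty\le\tau$. For every $w$ we have $\Psi(w)\le\|w\|-\|w\|^2/(2\gamma)\le\gamma/2$.

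Let $x$ be flat and $t=B^Tx$, so that $Bt=Jx$. From \eqref{eq:zt}, \eqref{eq:norm} and $\varphi_G\ge0$,
\[
\frac1n\log Z_t\le\log2+\varphi_G+\frac{\tau^2\gamma^2}3+2\alpha\cdot\frac\gamma2\le\log2+\varphi_G+\frac\delta2.
\]
Apply Claim \ref{claim:net} with $\eta=\delta/2$ and $\mathcal T\subseteq B^T\mathcal S$. Since $r\le\sqrt n$, we have $\log|\mathcal T|\le\delta n/4$ for large $n$. This proves (ii).

\medskip\noindent(iii) This is the decoding argument of \citet{grsw} and \citet{brs}, which we include for completeness. Suppose that some $x$ is not flat, and let $Jx=y(c)$. Define
\[
V_0=\big\{v:\|c_v\|_\infty>\tau,\ \|c_v\|^2\le\gamma^2/\alpha\big\}.
\]
By \eqref{eq:norm} and Markov's inequality, $|V_0|\ge\alpha|V|$. By property (c), $V_0$ spans at least $\alpha^2|E|/2$ edges. For $v\in V_0$, let
\[
A_v=\{l:|c_v(l)|\ge\tau/2\},\qquad A'_v=\{l:|c_v(l)|\ge\tau/(4b)\}.
\]
Then $1\le|A_v|\le a_1$ and $|A_v'|\le a_2$.

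By property (a), $\pi_{ev}$ fails to be injective on $A_v'$ for at most a $\kappa a_2^2$ fraction of the edges at $v$. Over all $v\in V_0$, this excludes at most $2\kappa a_2^2|E|=\alpha^2|E|/4$ edges. So at least $\alpha^2|E|/4$ edges $e=(v,w)$ inside $V_0$ have $\pi_{ev}$ injective on $A'_v$ and $\pi_{ew}$ injective on $A'_w$.

Fix such an edge. Choose $l$ with $|c_v(l)|>\tau$, and let $j=\pi_{ev}(l)$. The other labels in $\pi_{ev}^{-1}(j)$ lie outside $A_v'$. By property (b), they contribute at most $\tau/4$ in absolute value to \eqref{eq:fold}. So both sides of \eqref{eq:fold} exceed $3\tau/4$ in absolute value.

On the right side, at most one label lies in $A'_w$, and the others contribute at most $\tau/4$. Hence some $l'\in\pi_{ew}^{-1}(j)$ has $|c_w(l')|\ge\tau/2$. The labels $l\in A_v$ and $l'\in A_w$ satisfy $e$.

Label each $v\in V_0$ independently and uniformly from $A_v$, and label the other vertices arbitrarily. The expected fraction of satisfied edges is at least $\alpha^2/(4a_1^2)=\zeta$. So the instance is not a NO instance. \qed

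\section{Proof of Theorem \ref{thm:hard}}

Since $\Delta$ is continuous, we may assume that $\gamma$ is rational, after slightly decreasing $\gamma$ and halving $\varepsilon$. Apply Claim \ref{claim:gap} with $\delta=\varepsilon/2$. Label Cover instances of bounded size are decided by enumeration, so assume that $n$ is large.

(i) In the YES case, $\frac1n\log Z\ge\log2+\varphi_G+\Delta$. In the NO case, $\frac1n\log Z\le\log2+\varphi_G+\varepsilon/2$. The gap $\Delta-\varepsilon/2$ is larger than $2(\Delta/2-\varepsilon)$. Comparing $\frac1n\log\widehat Z$ with a fixed rational threshold therefore separates the two cases. A randomized estimator would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.

(ii) In the YES case, Claim \ref{claim:gap} gives $\Pp(\mathcal S)\le e^{-(\Delta-\varepsilon/2)n}$. Data processing, applied to the indicator of $\mathcal S$, yields
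\[
(\Delta-\varepsilon)n\ge\KL(\nu\|\Pp)\ge\nu(\mathcal S)\,(\Delta-\varepsilon/2)n-\log2.
\]
So $\nu(\mathcal S)\le1-\varepsilon/(4\Delta)$ for large $n$. In the NO case, $\nu(\mathcal S)=1$ because $\mathcal S=\Omega$.

Flatness can be tested in polynomial time. Draw $\lceil4\Delta/\varepsilon\rceil$ independent samples, and accept if one of them is not flat. This procedure never accepts a NO instance, and it accepts a YES instance with probability at least $1-1/e$. Hence $\mathrm{NP}=\mathrm{RP}$. \qed

\end{document}
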